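\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\pr}{\mathbb P}
\newcommand{\cG}{\mathcal G}

\title{A Trichotomy for Stability in Online Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online coalition formation, agents arrive one by one and are placed in coalitions irrevocably. Bullinger and Romen proved a dichotomy for seven solution concepts in five classes of additively separable hedonic games: either a deterministic algorithm always finds a stable partition, or no randomized algorithm does so with probability bounded away from zero.

We determine the order of the best worst-case success probability on symmetric $n$-agent games that have a stable partition. For every fixed set of allowed utility values, and for appreciation-of-friends and aversion-to-enemies games, it is $1$, $2^{-\Theta(n)}$, or $n^{-\Theta(n)}$, and we identify the case for each concept. For individual stability and the core, the previous upper bounds were inverse polynomial. We also show, with or without symmetry, that each of these classes either admits a deterministic algorithm or has exponentially small success probability even under random arrival. This classification includes a new deterministic algorithm for contractual Nash stability in aversion-to-enemies games that does not need symmetry.
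\end{abstract}

\section{Introduction}

Hedonic games describe how agents split into groups when each of them cares only about the members of her own group \citep{DG80}. In an additively separable hedonic game (ASHG), an agent assigns a value to every other agent and adds up these values over her coalition \citep{BJ02}. The usual goal is a stable partition, from which no agent or group wants to deviate.

When agents arrive over time and cannot be moved later, a stable partition may exist and still be out of reach. \citet{BR25} studied this obstacle. They gave deterministic online algorithms for Pareto optimality in games without zero utilities, and for contractual Nash stability in symmetric games with two values $x$ and $-y$, where $y\ge x>0$. For the cases of their classification not covered by these algorithms, they proved that the worst-case success probability of every randomized algorithm has infimum zero.

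This leaves open how hard the negative cases are. For $n$ agents, their constructions bound the success probability by $O(n^{-1/2})$ for individual stability, by $O(n^{-1})$ or $O(n^{-2})$ for the core, and by $2^{-n/3}$ for the contractual concepts. Guessing a partition blindly guarantees only about $n^{-n}$. Their constructions also depend on an adversarial arrival order.

Our main theorem replaces the dichotomy by a trichotomy with matching bounds. It covers symmetric games over every fixed set of utility values, as well as symmetric appreciation-of-friends games (AFGs) and aversion-to-enemies games (AEGs). Table~\ref{tab} states the result. Where the entry is $n^{-n+o(n)}$, no online algorithm improves on blind guessing even in the leading constant of the exponent.

\begin{table}[ht]
\centering
\caption{Optimal worst-case success probability on symmetric $n$-agent games that admit a partition of the required kind. The set $U$ of allowed values is fixed and contains values of both signs. It is \emph{averse} if $0\notin U$ and no positive value exceeds the absolute value of a negative one. The entries~$1$ follow from the algorithms of \citet{BR25}.}
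\label{tab}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\toprule
 & $U$ averse & other $U\not\ni0$ & $0\in U$ & AFG & AEG\\
Example of allowed values & $\{1,-1\}$ & $\mathbb Q\setminus\{0\}$ & $\{1,0,-1\}$ & $\{n,-1\}$ & $\{1,-n\}$\\
\midrule
Nash stability & $n^{-n+o(n)}$ & $n^{-n+o(n)}$ & $n^{-n+o(n)}$ & $\Theta(2^{-n})$ & $n^{-n+o(n)}$\\
Individual stability & $n^{-\Theta(n)}$ & $n^{-\Theta(n)}$ & $n^{-\Theta(n)}$ & $2^{-\Theta(n)}$ & $n^{-n+o(n)}$\\
Contractual Nash stability & $1$ & $2^{-\Theta(n)}$ & $2^{-\Theta(n)}$ & $\Theta(2^{-n})$ & $1$\\
Contractual individual stability & $1$ & $1$ & $2^{-\Theta(n)}$ & $1$ & $1$\\
Strict core & $n^{-\Theta(n)}$ & $n^{-\Theta(n)}$ & $n^{-n+o(n)}$ & $n^{-n+o(n)}$ & $n^{-n+o(n)}$\\
Core & $n^{-\Theta(n)}$ & $n^{-\Theta(n)}$ & $n^{-\Theta(n)}$ & $n^{-\Theta(n)}$ & $n^{-n+o(n)}$\\
Pareto optimality & $1$ & $1$ & $n^{-n+o(n)}$ & $1$ & $1$\\
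\bottomrule
\end{tabular}
\end{table}

Our second theorem shows that every entry other than $1$ remains exponentially small when the agents arrive in uniformly random order. It also settles which cases are solvable without symmetry. For contractual Nash stability, we give a deterministic algorithm for all AEGs. By contrast, no fixed set with values of both signs admits such an algorithm once symmetry is dropped.

\section{Related Work}

We draw on two lines of research: hedonic games, and the information needed to solve graph problems online.

In the offline setting, \citet{BJ02}, \citet{DBHS06}, and \citet{BBT22} showed that symmetry or restricted utility values guarantee stable partitions. Online ASHGs were introduced by \citet{FMM21}, and their random arrival version by \citet{BR23}. Both papers optimize social welfare, as do \citet{BRS25} for fractional hedonic games. Online stability has also been considered for assignment games \citep{MGG25}.

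The closest work is that of \citet{BR25}. We use their two algorithms and their two three-agent adversaries. Our construction for individual stability builds on their idea of letting a late agent reveal which earlier choice was correct. Our algorithm for AEGs gives each coalition a leader, as do their online serial dictatorship and the offline algorithms of \citet{ABS13}. In our algorithm, leaders can be replaced, and later leaders have priority.

Very small success probabilities are closely tied to advice complexity. It is known that $\Omega(n\log n)$ bits of advice are needed for optimal online coloring \citep{FKS12} and bipartite matching \citep{Miy14}. \citet{Mik16} extended the coloring bound to approximate solutions and proved general theorems on repeating hard instances. Lemma~\ref{lem:amp} is in this spirit, but it must handle copies that are interleaved in time and share coalitions. Hiding a correct label among many plausible ones, as in Theorem~\ref{thm:aeg}, goes back to \citet{HS94}. The bounds for coloring and matching do not directly apply here, because a stable partition need not optimize any global objective.

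\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. Asymptotic statements refer to $n\to\infty$, and hidden constants may depend on the fixed utility values.

\subsection{Additively Separable Hedonic Games}

An ASHG consists of a set $N$ of $n$ agents and utilities $u_i(j)\in\mathbb Q$, with $u_i(i)=0$. For any $T\subseteq N$, let $u_i(T)=\sum_{j\in T}u_i(j)$. Given a partition $\pi$ of $N$ into \emph{coalitions}, $\pi(i)$ is the coalition of $i$, and $u_i(\pi)=u_i(\pi(i))$. The restriction of $\pi$ to $M\subseteq N$ is denoted by $\pi[M]$.

Agent $i$ \emph{likes} $j$ if $u_i(j)>0$. Two agents are \emph{friends} if both utilities between them are positive, and \emph{enemies} if both are negative. A \emph{clique} is a set of pairwise friends. A game is \emph{symmetric} if $u_i(j)=u_j(i)$ for all $i,j$.

In a \emph{$U$-ASHG}, all utilities between distinct agents lie in $U$. AFGs have $U=\{n,-1\}$ and AEGs have $U=\{1,-n\}$. We call $U$ \emph{mixed} if it contains a positive and a negative value. If $U$ is not mixed, then the grand coalition or the partition into singletons is best possible for every agent, and all our problems are trivial. A mixed set $U$ is \emph{averse} if $0\notin U$ and $x\le y$ for all $x,y>0$ with $x,-y\in U$.

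Throughout, $x$ and $y$ are positive rationals and $\rho=\lceil x/y\rceil$. In a $\{x,-y\}$-ASHG, if $i\in C$ likes $f$ members of $C$ and $u_i(C)\ge0$, then
\begin{equation}\label{eq:ir}
|C|-1\le(1+\rho)f.
\end{equation}

\subsection{Solution Concepts}

A \emph{Nash deviation} is a move of one agent to another coalition, or to a new singleton, that strictly increases her utility. It is \emph{individual} if no member of the joined coalition loses utility, and \emph{contractual} if no member of the abandoned coalition does. A partition is \emph{Nash-stable} (NS), \emph{individually stable} (IS), \emph{contractually Nash-stable} (CNS), or \emph{contractually individually stable} (CIS) if it admits, respectively, no Nash deviation, no individual one, no contractual one, or none that is both.

A set $B$ \emph{blocks} $\pi$ if it is nonempty and $u_i(B)>u_i(\pi)$ for all $i\in B$. It \emph{weakly blocks} $\pi$ if these inequalities hold weakly and one of them strictly. The \emph{core} (CR) and \emph{strict core} (SCR) consist of the partitions without blocking and weakly blocking sets, respectively. A partition is \emph{Pareto-optimal} (PO) if no partition is better for some agent and worse for none. The standard implications are
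\[
\text{NS}\Rightarrow\text{IS, CNS};\qquad \text{SCR}\Rightarrow\text{IS, CR, PO};\qquad \text{each of IS, CNS, PO}\Rightarrow\text{CIS}.
\]
A coalition is \emph{individually rational} if it gives all its members nonnegative utility. This holds for every coalition of an IS or CR partition.

We use the following existence results. PO partitions always exist. Symmetric ASHGs have NS partitions \citep{BJ02}. AFGs have SCR partitions \citep{DBHS06}. All $\{x,-y\}$-ASHGs have CNS partitions \citep{BBT22}.\footnote{Every contractual deviation increases $(x+y)L-yP$. Here $P$ counts the unordered pairs within coalitions, and $L$ counts the ordered pairs $(i,j)$ within coalitions such that $i$ likes $j$.}

\subsection{Online Coalition Formation}

When an agent arrives, the utilities between her and the earlier agents are revealed in both directions. The algorithm must then add her to an existing coalition or open a new one, and this decision is final. Our upper bounds hold even if the algorithm knows $n$. Our algorithms do not use $n$.

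For a solution concept $\alpha$ and a class $\cG$ of games, define
\[
W_\alpha(\cG,n)=\sup_{\mathit{ALG}}\ \inf_G\ \min_\sigma\ \pr\big(\mathit{ALG}(G,\sigma)\text{ is an $\alpha$ partition}\big).
\]
Here $\mathit{ALG}$ is a randomized online algorithm, $G$ is an $n$-agent game in $\cG$ that has an $\alpha$ partition, and $\sigma$ is an arrival order. Define $R_\alpha(\cG,n)$ in the same way with a uniformly random $\sigma$. We omit the arguments when they are clear.

The $t$-th agent has at most $t$ possible placements. Choosing one uniformly produces every partition with probability at least $1/n!$, so
\begin{equation}\label{eq:blind}
n^{-n}\le W_\alpha\le R_\alpha.
\end{equation}

Upper bounds are proved by averaging \citep{Yao77}. We give a distribution over games with $\alpha$ partitions, and an order, on which every deterministic algorithm succeeds with probability at most $\gamma$. Then $W_\alpha\le\gamma$. If the same distribution works for every order, then $R_\alpha\le\gamma$. Sometimes we condition on a \emph{good} event of probability $1-o(1)$. It then suffices, up to a factor of two, to bound the probability that the game is good and the algorithm succeeds.

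We use the two known positive results as black boxes.

\begin{theorem}[{\citealp[Theorems 4.2 and 4.4]{BR25}}]\label{thm:known}
There are deterministic online algorithms that always output a CNS partition in symmetric $\{x,-y\}$-ASHGs with $y\ge x$, and a PO partition in ASHGs with no zero utility between distinct agents.
\end{theorem}

\section{Results}

We prove the following two theorems for each of the seven concepts $\alpha$ and each fixed mixed set $U\subseteq\mathbb Q$.

\begin{theorem}\label{thm:main}
For symmetric $U$-ASHGs, symmetric AFGs, and symmetric AEGs, $W_\alpha$ is as given in Table~\ref{tab}.
\end{theorem}

\begin{theorem}\label{thm:random}
Let $\cG$ be the class of $U$-ASHGs, AFGs, or AEGs, with or without the restriction to symmetric games. A deterministic online algorithm always outputs an $\alpha$ partition in the following cases:
\begin{enumerate}
\item $\alpha$ is CIS or PO, and $0$ is not an allowed value;
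\item $\alpha$ is CNS, and $\cG$ is either of the two classes of AEGs;
\item $\alpha$ is CNS, $U$ is averse, and $\cG$ is the class of symmetric $U$-ASHGs.
\end{enumerate}
In all other cases, $R_\alpha(\cG,n)\le2^{-\Omega(n)}$.
\end{theorem}

We begin with some common tools, then treat the concepts in turn, and assemble the theorems in Section~\ref{sec:assemble}.

\subsection{General Tools}\label{sec:tools}

A \emph{$k$-agent adversary against $\alpha$} presents $k$ agents, choosing the utilities revealed at each arrival as a function of the earlier placements, so that the final partition is never an $\alpha$ partition. We turn such an adversary into an exponential bound by taking many copies. The algorithm might stabilize one copy with agents from another, but every such attempt carries a constant risk.

\begin{lemma}\label{lem:amp}
Let $V\subseteq\mathbb Q$ be finite with $-y\in V$, and suppose there is a $k$-agent adversary against $\alpha$ with values in $V$. Put $q=|V|^{-k^2}$ and $m=\lfloor n/k\rfloor$. There is a distribution over $n$-agent $V$-ASHGs on which, for every order, every deterministic algorithm outputs an $\alpha$ partition with probability at most $2e^{-q^2m/8}$. If the adversary uses symmetric utilities, the games are symmetric.
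\end{lemma}

\begin{proof}
Split the agents into $m$ \emph{blocks} of size $k$ and $n-mk$ blocks of size one. Utilities between blocks are $-y$. Utilities within blocks are independent and uniform in $V$, with one draw per unordered pair in the symmetric case. Fix an order and an algorithm, and let $\pi$ be the output.

Run a copy of the adversary on each of the $m$ full blocks, showing it the current partition restricted to that block. At each arrival it prescribes the new utilities within the block. Once the actual utilities have differed from the prescribed ones, let it prescribe $-y$ throughout. Call the block \emph{bad} if they never differ.

Identify $V$ with a cyclic group. Each prescription depends only on utilities revealed earlier, so the differences between actual and prescribed values are independent and uniform. Hence the blocks are bad independently, each with probability at least $q$. By the Chernoff bound, at least $qm/2$ blocks are bad, except with probability $e^{-qm/8}$.

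Call an agent an \emph{intruder} if she is added to an existing coalition that contains no member of her block. If $\pi$ is an $\alpha$ partition, then no bad block is a union of coalitions of $\pi$, since the violation of $\alpha$ inside the block would be a violation in the whole game. A coalition meeting $t\ge2$ blocks contains $t-1\ge t/2$ intruders. So success with $qm/2$ bad blocks requires at least $qm/4$ intruders.

Let $Z_v$ list the utilities, in both directions, between $v$ and the later members of her block. These lists are independent, and the placement of $v$ is determined by the lists of earlier agents. Suppose $v$ is an intruder and all entries of $Z_v$ equal $-y$. Then $v$ ends up in a nonsingleton coalition with enemies only. This violates both CIS and CR, and therefore $\alpha$. Each successive intruder avoids this event with conditional probability at most $1-q$. The success probability is thus at most $e^{-qm/8}+(1-q)^{qm/4}\le2e^{-q^2m/8}$.
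\end{proof}

The bound depends on $V$ only through $|V|$, so the lemma also applies to AFGs and AEGs. The next lemma says that an element is hard to find among random decoys.

\begin{lemma}\label{lem:hide}
Let $X$ contain each element of a finite set $I$ independently with probability $p$. Let $J$ be independent of $X$, with $\pr(J=j)\le\beta$ for all $j\in I$. For every function $\varphi$ on the subsets of $I$,
\[
\pr\big(J\in I\text{ and }\varphi(X\cup\{J\})=J\big)\le\beta/p.
\]
\end{lemma}

\begin{proof}
The set $X\cup\{j\}$ is distributed as $X$ conditioned on $j\in X$. Hence $\pr(\varphi(X\cup\{j\})=j)\le\pr(\varphi(X)=j)/p$. Multiply by $\pr(J=j)$ and sum over $j\in I$.
\end{proof}

We combine such estimates as follows. Suppose events $E_1,\dots,E_t$ are revealed in turn, and $E_i$ has conditional probability at most $\gamma_i$ given the past. Then all events with indices in a fixed set $S$ occur with probability at most $\prod_{i\in S}\gamma_i$. If all $\gamma_i\le\gamma\le1$, a union bound gives
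\begin{equation}\label{eq:many}
\pr(\text{at least $r$ of the events occur})\le2^t\gamma^r.
\end{equation}

Finally, several constructions share a template. A \emph{hub game} with parameters $m$ and $h$ is a symmetric game in which a set $A$ of $n-mh$ agents arrives first, followed by $m$ \emph{teams} $H_1,\dots,H_m$ of $h$ \emph{hubs} each. A function $g\colon A\to[m]$ is drawn uniformly at random. Let $A_j=g^{-1}(j)$, and call $N_j=A_j\cup H_j$ a \emph{group}. A hub has utility $x$ for the other members of her group and $-y$ for everyone else. The utilities within $A$ are specified in each application.

\subsection{Contractual Nash Stability}

We start with the deterministic algorithms. The first extends Theorem~\ref{thm:known} by a simple reduction.

\begin{proposition}\label{prop:averse}
If $U$ is averse, a deterministic online algorithm always outputs a CNS partition in symmetric $U$-ASHGs.
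\end{proposition}

\begin{proof}
Replace each utility by its sign and compute a CNS partition of this game by Theorem~\ref{thm:known}. Every agent in a nonsingleton coalition has a friend there, since she could otherwise leave. This friend also vetoes her departure in the original game. An agent who is alone has at most as many friends as enemies in every other coalition. As $U$ is averse, none of these coalitions gives her positive utility in the original game.
\end{proof}

In AEGs, a different algorithm works without symmetry.

\begin{theorem}\label{thm:alg}
A deterministic online algorithm always outputs a CNS partition in AEGs, symmetric or not.
\end{theorem}

\begin{proof}
Every coalition has one \emph{leader}. When agent $v$ arrives, use the first applicable rule.
\begin{enumerate}
\item If some current leader likes $v$, add $v$ to the coalition of the most recently arrived such leader.
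\item If $v$ likes all members of some coalition, add her to a largest such coalition, where she replaces the leader.
\item Open a new coalition with leader $v$.
\end{enumerate}
Let $\pi$ be the output. An agent who is not a leader is liked by a member of her coalition, namely the leader who admitted her or the one who replaced her. So she has no contractual deviation.

A leader $\ell$ likes all other members of her coalition and has nonnegative utility. In an AEG, she can therefore gain only by joining a coalition $D\ne\pi(\ell)$ all of whose members she likes. Note that $\ell$ has been a leader ever since she arrived.

Suppose some $v\in D$ arrived after $\ell$. Since $\ell$ likes $v$, Rule~1 assigned $v$ to a leader $\ell'\in D$ who arrived after $\ell$. But $\ell$ also likes $\ell'$, so $\ell'$ was placed by Rule~1 and never became a leader. This is a contradiction.

Hence $D$ was already a coalition when $\ell$ arrived. By Rule~2, she joined a coalition of size at least $|D|$, and so $u_\ell(\pi)\ge|D|=u_\ell(D)$.
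\end{proof}

In arbitrary symmetric games, one coin flip per agent does much better than blind guessing.

\begin{proposition}\label{prop:coin}
For symmetric ASHGs, $W_{\mathrm{CNS}}\ge2^{-n}$. For symmetric AFGs, both $W_{\mathrm{NS}}$ and $W_{\mathrm{CNS}}$ are $\Theta(2^{-n})$.
\end{proposition}

\begin{proof}
By a fair coin flip, put each agent either in one common coalition or in a singleton. With probability $2^{-n}$, the common coalition consists of exactly the agents who have a friend. Then each of its members is held by a veto, and the other agents cannot gain, so the partition is CNS. In an AFG it is even NS: members of the common coalition have positive utility, and all their alternatives are nonpositive.

For the upper bound in AFGs, let $n-1$ pairwise enemies arrive first. The last agent $b$ has a set $S$ of friends, uniform among the $2^{n-1}-n$ sets of size at least two. In a CNS partition, agents without friends are alone. All of $S$ is with $b$, since a member of $S$ placed elsewhere could join $b$ without a veto. So the partition of the first $n-1$ agents is correct for at most one $S$.
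\end{proof}

We now show the limits of Proposition~\ref{prop:averse} and Theorem~\ref{thm:alg}.

\begin{theorem}\label{thm:cns}
We have $R_{\mathrm{CNS}}\le2^{-\Omega(n)}$ for
\begin{enumerate}
\item symmetric $\{x,-y\}$-ASHGs with $x>y$, and symmetric AFGs;
\item $\{x,-y\}$-ASHGs without the symmetry requirement, for all fixed $x,y$.
\end{enumerate}
\end{theorem}

\begin{proof}
All these games have CNS partitions, so by Lemma~\ref{lem:amp} it suffices to give adversaries.

For the first part, we use that of \citet[Proposition~4.1]{BR25}. Two enemies arrive. If they are put together, the third agent is an enemy of both, and either of them can leave. Otherwise, the third agent is a friend of both. One of the first two remains alone and gains at least $x-y>0$ by joining her.

For the second part, fix integers $t>y/x$ and $r>2tx/y$. The adversary has $1+2t+r$ agents. If the current partition ever fails to be CNS, it makes all remaining agents enemies of everyone. Then either one of them is not alone and can leave, or the earlier deviation persists. So assume that the partition is CNS after every step.

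The agents are $f,d_1,\dots,d_{2t},e_1,\dots,e_r$, in this order, and unspecified utilities are $-y$. Nobody likes $f$, so her moves are never vetoed. Agent $f$ likes every $d_i$, and $d_i$ likes $d_1,\dots,d_{i-1}$. Once a coalition without $f$ exists, no $d_i$ can open another one, as she would prefer to join the existing one. So after $d_{2t}$ arrives, there is at most one coalition without $f$. Since $f$ does not prefer it, her own coalition is $\{f\}\cup D$ with $|D|\ge t$.

Agent $e_j$ likes the members of $D\cup\{e_1,\dots,e_{j-1}\}$. When she arrives, nobody likes her. By induction, all agents she likes are with $f$. That coalition is worth at least $tx-y>0$ to her, and every other placement is worth at most $0$. So she must be put with $f$. In the end, $f$ has utility at most $2tx-ry<0$ and can leave.
\end{proof}

\subsection{Contractual Individual Stability and Pareto Optimality}

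Without zero utilities, Theorem~\ref{thm:known} solves both problems. With them, the two concepts separate in symmetric games. Proposition~\ref{prop:coin} achieves CIS with probability $2^{-n}$, whereas PO is almost as hard as blind guessing.

\begin{theorem}\label{thm:zero}
For symmetric $\{x,0,-y\}$-ASHGs, $R_{\mathrm{CIS}}\le2^{-\Omega(n)}$, and $W_{\mathrm{PO}}$ and $W_{\mathrm{SCR}}$ are at most $n^{-n+o(n)}$.
\end{theorem}

\begin{proof}
For CIS, apply Lemma~\ref{lem:amp} to the adversary of \citet[Proposition~4.6]{BR25}, which works for all $x,y$. Agents $a$ and $b$ have utility $0$ for each other. If they are put together, $c$ is an enemy of $a$ and a friend of $b$. Then $b$ can join $c$ if $c$ is alone, and $a$ can leave otherwise. If they are separated, $c$ is a friend of both, and one of them is left alone and can join $c$.

For the other bounds, take the hub game with $h=1$, $m=\lceil n/\ln n\rceil$, and utility $0$ within $A$. The partition $\pi^*$ into groups gives every agent all her friends and no enemy. It is therefore in the strict core. Every PO partition must also give all agents their maximum utility, so $\pi^*$ is the only PO partition and the only SCR partition.

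For a deterministic algorithm with output $\pi$, the partition $\pi[A]$ does not depend on $g$. If it has at most $r$ parts, then
\begin{equation}\label{eq:parts}
\pr(g\text{ is constant on every part of }\pi[A])\le m^{r-|A|}.
\end{equation}
Success requires this event with $r=m$, and $m^{2m-n}=n^{-n+o(n)}$.
\end{proof}

\subsection{Individual Stability}

A single small adversary works against both IS and CR, whatever the utility values.

\begin{proposition}\label{prop:four}
We have $R_{\mathrm{IS}}\le2^{-\Omega(n)}$ for symmetric $\{x,-y\}$-ASHGs, symmetric AFGs, and symmetric AEGs. For symmetric AFGs, the same bound holds for $R_{\mathrm{CR}}$ and $R_{\mathrm{SCR}}$.
\end{proposition}

\begin{proof}
The required partitions exist, so we apply Lemma~\ref{lem:amp} with $k=4$. Two enemies $a_1,a_2$ arrive. If they are put together, the remaining agents are enemies of everyone, and $a_1$ has negative utility. Otherwise, a friend $b$ of both arrives.

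If $b$ is left alone, the last agent $c$ is an enemy of everyone. Then either $c$ has negative utility, or $a_1$ and $b$ are alone and both gain by merging.

If $b$ joins, say, $a_1$, then $c$ is a friend of $b$ and $a_2$ and an enemy of $a_1$. If $c$ joins $a_2$, then $b$ can join them, and all three gain. Otherwise, $c$ has utility less than $x$ and can join $a_2$, and both gain. Every outcome violates both IS and CR.
\end{proof}

For IS in AFGs, this is tight by Proposition~\ref{prop:coin}. For fixed values, a much stronger bound holds. The difficulty is that, for large $x/y$, the algorithm can afford to put enemies together so that they veto newcomers. We prevent this by forcing many agents to stay alone, where they serve as outside options.

\begin{theorem}\label{thm:is}
For symmetric $\{x,-y\}$-ASHGs with fixed $x,y$, we have $W_{\mathrm{IS}}\le n^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
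Let $\ell=4(1+\rho)$, $m=\lfloor n/(2\ell+6)\rfloor$, and $d=\lfloor n^{1/4}\rfloor$, with $n$ so large that $d\ge\ell$. A set $A$ of $n-2m$ agents arrives first, followed by $b_1,c_1,\dots,b_m,c_m$.

We draw sets $D_i\subseteq B_i\subseteq A$ for $i=1,\dots,m$ in turn. Let $P_i$ consist of the agents of $A$ that lie in no earlier $D_j$ and in fewer than $d$ earlier sets $B_j$. The first condition excludes at most $\ell m$ agents and the second at most $m$, so $|P_i|\ge n-(\ell+3)m\ge n/2$. Let $B_i$ be a uniform $d$-subset of $P_i$, and $D_i$ a uniform $\ell$-subset of $B_i$.

The friends of $b_i$ are $B_i\cup\{c_i\}$, and the friends of $c_i$ are $D_i\cup\{b_i\}$. All other pairs are enemies. By construction, the sets $D_i$ are disjoint, and each agent of $A$ has at most $d+1$ friends.

Fix a deterministic algorithm with output $\pi$. The partition $\pi[A]$ does not depend on the random choices. Let $E_i$ be the event that some part of $\pi[A]$ contains two members of $B_i$, or that $b_i$ is added to a coalition containing a member of $D_i$.

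\begin{claim}
If $\pi$ is IS, then at least $m/2$ of the events $E_i$ occur.
\end{claim}

\begin{proof}
Consider a nonsingleton coalition with $t\ge1$ members in $A$ and $k$ members outside $A$. By \eqref{eq:ir}, $k\ge1$ and $t\le1+\rho k\le(1+\rho)k$. So at most $2m(1+\rho)=\ell m/2$ agents of $A$ are not alone. For at least $m/2$ indices $i$, some $a\in D_i$ is therefore alone.

Suppose $E_i$ fails for such an index. Then $b_i$ and $c_i$ do not share a coalition with the same member of $D_i$, and $\pi(c_i)$ contains at most one member of $D_i$. So $c_i$ has at most one friend in her coalition. Since she could join $a$, her utility is at least $x$. Hence $\pi(c_i)$ is $\{c_i,b_i\}$ or $\{c_i,a'\}$ with $a'\in D_i$.

In the first case, $a$ has an individual deviation to $\pi(c_i)$. In the second case, $b_i$ has at most one friend in her own coalition, and she has an individual deviation to $\pi(c_i)$, where she gets $2x$. Both cases contradict IS.
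\end{proof}

By \eqref{eq:ir}, the algorithm always fails unless all parts of $\pi[A]$ have size $O(d)$. So assume that $O(nd)$ pairs of agents share a part. Condition on all $B_j,D_j$ with $j<i$. The set $B_i$ contains such a pair with probability at most $O(nd)\cdot(2d/n)^2=O(n^{-1/4})$. If it contains none, then $b_i$ is placed with at most one member of $B_i$. This happens before $D_i$ is revealed, so that member lies in $D_i$ with probability $\ell/d$.

Thus $E_i$ has conditional probability $O(n^{-1/4})$. By \eqref{eq:many}, the success probability is at most $2^{O(n)}n^{-m/8}=n^{-\Omega(n)}$.
\end{proof}

In AEGs we obtain the optimal exponent, and the same construction covers group stability. The hubs force all coalitions to be large cliques, and every large clique lies almost entirely in one hidden group.

\begin{theorem}\label{thm:aeg}
For symmetric AEGs and $\alpha\in\{\mathrm{NS},\mathrm{IS},\mathrm{CR},\mathrm{SCR}\}$, we have $W_\alpha\le n^{-n+o(n)}$.
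\end{theorem}

\begin{proof}
Fix an integer $k\ge4$. Let $K=8k^2$, $h=kK$, $m=\lfloor n/(kh)\rfloor$, and $p=n^{-1/k}$. Take the hub game with $x=1$ and $y=n$. For each $v\in A$, independently draw $X_v\subseteq[m]$ by including every index independently with probability $p$. Agent $v$ is a friend of an earlier agent $w$ if $g(w)\in X_v\cup\{g(v)\}$, and an enemy otherwise. In particular, the groups are cliques.

A \emph{link} is a pair $(v,j)$ with $j\in X_v\setminus\{g(v)\}$. It lies \emph{within} $I\subseteq[m]$ if $g(v),j\in I$. Call the outcome good if, for $1\le t\le4k+1$, every set of $t$ indices has fewer than $2kt$ links within it.

The sizes $|A_j|$ are binomial with bounded mean, so all are at most $\ln n$ with probability $1-o(1)$. Given such a $g$, the condition fails for a particular $t$ with probability at most $m^t(t^2p\ln n)^{2kt}\le n^{-t+o(1)}$. So the outcome is good with probability $1-o(1)$.

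\begin{claim}\label{cl:clique}
In a good game, every nonempty clique $Q\subseteq A$ has fewer than $K$ members outside the group of its earliest member.
\end{claim}

\begin{proof}
Any $t$ members of $Q$ from different groups give $\binom t2$ links within their indices. Since $\binom t2=2kt$ for $t=4k+1$, the clique meets at most $4k$ groups. Fewer than $K$ links lie within these indices, and every member outside the group of the earliest member contributes one.
\end{proof}

\begin{claim}\label{cl:large}
In a good game, the partition into groups is in the strict core. Every IS or CR partition has only coalitions of size at least $h$.
\end{claim}

\begin{proof}
In an AEG, individually rational coalitions are cliques. So a set $Q$ that weakly blocks the partition into groups is a clique. If it contains a hub of $H_j$, then $Q\subseteq N_j$ and $|Q|\ge|N_j|$, so nobody gains. Otherwise, let $N_j$ be the group of its earliest member. Claim~\ref{cl:clique} gives $|Q|<|A_j|+K\le|N_j|$, so this member loses. Hence no such $Q$ exists.

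Now let $\pi$ be IS or CR, and let $C$ be a largest coalition meeting $H_j$. Then $C\subseteq N_j$. Every $v\in N_j\setminus C$ has $|\pi(v)|>|C|$, because otherwise her move to $C$ would benefit all of $C\cup\{v\}$. By the choice of $C$, no such $v$ is a hub. So $|C|\ge h$, and all members of $N_j$ are in coalitions of size at least $h$.
\end{proof}

Good games thus have partitions of all four kinds. Call $v\in A$ a \emph{hit} if she is added to an existing coalition whose earliest member $w$ satisfies $g(w)=g(v)$. Suppose the algorithm succeeds on a good game. Its output has at most $n/h$ coalitions by Claim~\ref{cl:large}. Each contains at most $K$ agents of $A$ that are not hits, by Claim~\ref{cl:clique}. So there are at least $|A|-Kn/h\ge(1-2/k)n$ hits.

In the unconditioned distribution, fix $g(w)$ and $X_w$ for all $w$ before $v$. The placement of $v$ is then a function of $X_v\cup\{g(v)\}$. By Lemma~\ref{lem:hide}, $v$ is a hit with probability at most $1/(mp)=O(n^{-1+1/k})$. By \eqref{eq:many}, for large $n$,
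\[
W_\alpha\le2\cdot2^n(mp)^{-(1-2/k)n}\le n^{-(1-3/k)n}.
\]
Since $k$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Nash Stability}

For Nash stability, the optimal exponent holds for every fixed pair of values. We imitate the zero utilities of Theorem~\ref{thm:zero} by random utilities with a slightly negative mean. These carry no information about the groups, and for most agents they are too weak to compete with a team of hubs.

\begin{theorem}\label{thm:ns}
For symmetric $\{x,-y\}$-ASHGs with fixed $x,y$, we have $W_{\mathrm{NS}}\le n^{-n+o(n)}$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil\ln n\rceil$ and $\eta=\lambda^{-2}$, and take the hub game with $h=\lambda^4$ and $m=\lfloor n/\lambda^5\rfloor$. Put $K=3(x+y)+1$.

\begin{claim}
For large $n$, there are symmetric utilities in $\{x,-y\}$ on $A$ such that all nonempty $S,T\subseteq A$ satisfy, with $t=\max\{|S|,|T|\}$,
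\begin{equation}\label{eq:disc}
\Big|\sum_{v\in S}u_v(T)+\eta|S||T|\Big|\le Kt\sqrt{\lambda|S|}.
\end{equation}
\end{claim}

\begin{proof}
Draw the utilities of unordered pairs independently with mean $-\eta$. Then $\sum_{v\in S}u_v(T)$ is a sum of at most $|S|t$ independent terms, each in an interval of length at most $2(x+y)$. Its mean differs from $-\eta|S||T|$ by $\eta|S\cap T|\le t$. By Hoeffding's inequality, it deviates from its mean by more than $3(x+y)t\sqrt{\lambda|S|}$ with probability at most $2e^{-9\lambda t/2}\le2n^{-4t}$. There are at most $n^{2t}$ pairs $(S,T)$ for each $t$, and $\sum_{t\ge1}2n^{-2t}<1$.
\end{proof}

Fix these utilities. Call $g$ good if $|A_j|\le2\lambda^5$ for all $j$, which has probability $1-o(1)$ by the Chernoff bound. Let $g$ be good and let $\pi$ be NS.

Two hubs $v,w$ of the same team share a coalition. Otherwise, say with $u_v(\pi)\le u_w(\pi)$, agent $v$ could get $u_w(\pi)+x$ by joining $w$. Let $C_j$ be the coalition containing $H_j$. By \eqref{eq:ir}, $|C_j|=O(\lambda^5)$.

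Suppose a coalition contains $k\ge1$ teams. Among their groups, choose one with the fewest members in the coalition, say $t$. Its hubs have utility at most $(t-1)x-(k-1)ty$. This must be nonnegative, so $(k-1)y<x$ and $k\le\rho$. Put $c=x-(\rho-1)y>0$, and call $v\in A_j$ a \emph{stray} if $v\notin C_j$.

\begin{claim}
There are $O(n/\lambda)$ strays.
\end{claim}

\begin{proof}
A stray $v\in A_j$ has utility at most $u_v(\pi(v)\cap A)$. By joining $C_j$, she would get at least $ch+u_v(C_j\cap A)$. Nash stability therefore implies
\[
\text{(i) }\ u_v(\pi(v)\cap A)\ge ch/2\qquad\text{or}\qquad\text{(ii) }\ u_v(C_j\cap A)\le-ch/2.
\]

Let $T$ be a part of $\pi[A]$, and let $S\subseteq T$ be its agents satisfying (i). By \eqref{eq:disc}, $|S|(ch/2+\eta|T|)\le K|T|\sqrt{\lambda|S|}$. Since $(ch/2+\eta|T|)^2\ge2ch\eta|T|$ and $h\eta=\lambda^2$, we get $|S|\le K^2|T|/(2c\lambda)$. Summing over $T$ gives $O(n/\lambda)$ agents.

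Now let $T=C_j\cap A$, and let $S\subseteq A_j$ be the agents satisfying (ii). Both sets have size $O(\lambda^5)$, so $\eta|T|\le ch/4$ for large $n$. By \eqref{eq:disc}, $|S|ch/4\le O(\lambda^5)\sqrt{\lambda|S|}$, and so $|S|=O(\lambda^3)$. Summing over $j$ gives $O(n/\lambda^2)$ agents.
\end{proof}

For a deterministic algorithm, $\pi[A]$ does not depend on $g$. A good $g$ on which it succeeds is determined by the following data:
\begin{itemize}
\item the strays and their values under $g$, with at most $2^nm^{O(n/\lambda)}$ possibilities;
\item the sets $C_j\cap A$, each empty or a part of $\pi[A]$, with at most $(n+1)^m$ possibilities;
\item for every other $v\in A$, one of the at most $\rho$ indices $j$ with $v\in C_j\cap A$.
\end{itemize}
This leaves $2^{O(n)}$ functions out of $m^{|A|}=n^{n-o(n)}$.
\end{proof}

\subsection{Group Stability}

For fixed values and for AEGs, the core remains superexponentially hard under random arrival. We hide cliques of constant size in a sparse random graph. When the second member of a clique arrives, the algorithm has to recognize the first.

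\begin{theorem}\label{thm:core}
For symmetric $\{x,-y\}$-ASHGs with fixed $x,y$, and for symmetric AEGs, $R_{\mathrm{CR}}$ and $R_{\mathrm{SCR}}$ are at most $n^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
All constants below depend only on $\rho$, which is $1$ for AEGs. Let $K=36(1+\rho)$, fix an integer $s>1+(1+\rho)(2+\rho)K$, and put $m=\lfloor n/s\rfloor$ and $p=n^{-3/4}$.

Partition a fixed set of $ms$ agents uniformly at random into \emph{groups} of size $s$. Independently, make each pair of these agents a \emph{noise edge} with probability $p$. Two agents are friends if they share a group or a noise edge, and enemies otherwise. Let $\pi^*$ consist of the groups and singletons for the remaining $n-ms$ agents.

Call the outcome good if every agent lies on at most $2n^{1/4}$ noise edges and, for $1\le t\le n^{1/3}$, any $t$ groups span fewer than $3t$ noise edges. The first condition holds with probability $1-o(1)$ by the Chernoff bound. The second fails with probability at most
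\[
\sum_{1\le t\le n^{1/3}}n^t\Big(\frac{e\,s^2t^2p}{6t}\Big)^{3t}\le\sum_{t\ge1}\big(s^6n^{-1/4}\big)^t=o(1).
\]

\begin{claim}\label{cl:group}
In a good game with $n$ large, an individually rational coalition $C$ that gives some member $v$ utility at least $(s-1)x$ is a group.
\end{claim}

\begin{proof}
We have $|C|\ge s$. By \eqref{eq:ir}, every member has at least $(|C|-1)/(1+\rho)$ friends in $C$. So all members belong to groups, and $|C|\le n^{1/3}$.

Suppose $C$ meets $t$ groups, and choose one member of $C$ from each. Their numbers of friends in $C$ sum to at most $(|C|-t)+6t\le6|C|\le12(|C|-1)$. Hence $t\le12(1+\rho)$, and $C$ contains fewer than $K$ noise edges.

If $C$ is not a group, it contains an agent $w$ outside the group of $v$. At least $(s-1)/(1+\rho)-K$ members of $C$ belong to the group of $w$, and at most $K$ of them are friends of $v$. By the choice of $s$, agent $v$ has more than $\rho K$ enemies in $C$. Therefore $u_v(C)<(s-1+K)x-\rho Ky\le(s-1)x$, a contradiction.
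\end{proof}

In a good game, a set that weakly blocks $\pi^*$ is individually rational. By Claim~\ref{cl:group}, it would be a group or a single agent without friends, and then nobody gains. So $\pi^*$ is in the strict core. Conversely, if a core partition did not contain some group as a coalition, that group would block it, again by Claim~\ref{cl:group}. Agents without friends must be alone. So $\pi^*$ is the only core partition.

Fix any order and any deterministic algorithm, and number the $ms$ agents by arrival. Let $E_t$ be the event that exactly one member $w$ of the group of $t$ arrives before $t$, and that $t$ is added to the coalition $\{w\}$. If the output is $\pi^*$, then $m$ of these events occur.

In the unconditioned distribution, fix the restriction of $\pi^*$ to $[t-1]$ and the noise edges within $[t-1]$. Let $J$ be the earlier member of the group of $t$ if there is exactly one, and $J=0$ otherwise. Then $\pr(J=w)\le s/(ms-t+1)$ for each $w\in[t-1]$. If $J=w$, the earlier friends of $t$ are $w$ and her neighbors along noise edges. By Lemma~\ref{lem:hide}, $E_t$ has conditional probability at most $s/(p(ms-t+1))$.

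Any $m$ specified events thus all occur with probability at most $(s/p)^m/m!$. A union bound gives success probability at most
\[
2\cdot2^n(s/p)^m/m!=2^{O(n)}n^{-m/4}=n^{-\Omega(n)}.\qedhere
\]
\end{proof}

In AFGs, stars suffice for adversarial arrival.

\begin{theorem}\label{thm:afg}
For symmetric AFGs, $W_{\mathrm{CR}}\le n^{-n/2+o(n)}$ and $W_{\mathrm{SCR}}\le n^{-n+o(n)}$.
\end{theorem}

\begin{proof}
Take the hub game with $x=n$, $y=1$, $h=1$, and $m=\lceil n/\ln n\rceil$, where the agents of $A$ are pairwise enemies. Let $\pi$ be in the core. If a coalition met two groups, its intersection with one of them would block. So $g$ is constant on every part of $\pi[A]$.

Suppose the hub of $N_j$ is with $t$ members of $A_j$. The other members of $A_j$ have utility at most $0$, and any coalition with their hub gives them positive utility. If $t<|A_j|/2$, they block together with the hub. Hence $t\ge|A_j|/2$, and $\pi[A]$ has at most $m+|A|/2$ parts.

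If $\pi$ is in the strict core, then $t=|A_j|$. Otherwise $t\ge1$, and exchanging one member of $A_j$ inside the hub's coalition for one outside gives a weakly blocking set. So in this case $\pi[A]$ has at most $m$ parts. Both bounds now follow from \eqref{eq:parts}.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:assemble}

Upper bounds pass from a class to every larger class. They also pass to a stronger concept if the hard games admit partitions satisfying it. For symmetric games, this is automatic for NS, IS, CNS, and PO.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The positive cases are Theorem~\ref{thm:known}, Theorem~\ref{thm:alg}, and Proposition~\ref{prop:averse}.

For the negative cases, Proposition~\ref{prop:four} covers NS and IS in all classes, and CR and SCR in AFGs. Theorem~\ref{thm:core} covers CR and SCR in the other classes. Theorem~\ref{thm:zero} covers CIS, PO, and CNS when $0\in U$. A mixed set without $0$ that is not averse contains values $x,-y$ with $x>y$. So the first part of Theorem~\ref{thm:cns} covers CNS for these sets and for AFGs. Its second part covers CNS for averse sets without symmetry.
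\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries $1$ are positive cases of Theorem~\ref{thm:random}. The entries $\Theta(2^{-n})$ are Proposition~\ref{prop:coin}. For the entries $2^{-\Theta(n)}$, that proposition gives the lower bound and Theorem~\ref{thm:random} gives the upper bound.

For all other entries, the lower bound is \eqref{eq:blind}. The upper bounds for fixed $U$ are Theorem~\ref{thm:ns} for NS, Theorem~\ref{thm:is} for IS, Theorem~\ref{thm:core} for CR and SCR, and Theorem~\ref{thm:zero} for PO and SCR when $0\in U$. The upper bounds for AFGs and AEGs are Theorems~\ref{thm:afg} and~\ref{thm:aeg}.
\end{proof}

\section{Conclusion}

For symmetric games over any fixed set of values, and for symmetric AFGs and AEGs, we have sorted online stability into three levels of difficulty. These levels also measure how much an algorithm must be told about the future. An algorithm that always succeeds with $b$ bits of advice can be run on random bits and then succeeds with probability at least $2^{-b}$. Conversely, the coin flips of Proposition~\ref{prop:coin} can be replaced by $n$ bits of advice, and any partition can be described by $\lceil\log_2n!\rceil$ bits. For known $n$, the three levels therefore have advice complexity $0$, $\Theta(n)$, and $\Theta(n\log n)$.

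Some finer questions remain open. We have not determined the leading constants of the entries $2^{-\Theta(n)}$ and $n^{-\Theta(n)}$, which may depend on the utility values. Under random arrival and without symmetry, Theorem~\ref{thm:random} identifies all solvable cases but does not always give the exact order in the others. In particular, we do not know whether random arrival permits success probability $2^{-O(n)}$ for individual stability in symmetric AEGs.

\end{document}
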